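# Monotone linear complementarity problems can be solved in $n^{O(\log n)}$ arithmetic operations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic algorithm that finds an exact solution of an $n$-dimensional linear complementarity problem with a positive semidefinite matrix, or reports that none exists. It uses $n^{O(\log n)}$ arithmetic operations and comparisons, counted at unit cost, for arbitrary real data. No bound on the solution, interior point or nondegeneracy assumption is needed. For rational data, all intermediate numbers can be kept of polynomial size. Linear and convex quadratic optimization are therefore solvable in strongly quasi-polynomial time. The algorithm rescales the variables repeatedly and solves only low-precision auxiliary problems, to which an interior-point method applies.

## 1. Introduction

Let $q\in\mathbb R^n$, and let $M\in\mathbb R^{n\times n}$ be positive semidefinite, not necessarily symmetric. The monotone linear complementarity problem (LCP) asks for $x,s\in\mathbb R^n$ with

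$$s=Mx+q,\qquad x,s\ge0,\qquad x^Ts=0.\tag{P}$$

It contains linear optimization (LO) and convex quadratic optimization.

Kojima, Mizuno and Yoshise [1] solved (P) in polynomial time by an interior-point method (IPM). The full-Newton step infeasible IPM of Roos [2] was carried over to (P) by Mansouri et al. [3]. Our starting point is its kernel-function variant [4], for which the iteration bound

$$128\,n\log\frac{\max\{(x^0)^Ts^0,\|r^0\|\}}{\epsilon}$$

is stated. Here $r^0$ is the initial residual, and the starting point $(x^0,s^0)$ must dominate a solution. An exact answer also needs $\epsilon$ to be small in relation to the data. The bound thus depends on the magnitudes of the unknowns. Whether LO has a polynomial bound free of all such magnitudes is Smale's ninth problem [5].

Dependence on the right-hand side and the objective was removed for LO by Tardos [6] and by Vavasis and Ye [7], and recently for separable convex quadratic objectives by Cui, Li and Miao [8]. Dependence on the matrix remains in these results. Strongly polynomial algorithms exist for special classes, such as separable quadratic flows [9] and LO with two variables per inequality [10].

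For general LO, the best bounds known to us that depend on the dimensions alone are $2^{\tilde O(\sqrt n)}$ with randomization [11, 12] and exponential without it [13, 14]. Gärtner [15] extended the randomized bound to certain nonlinear problems. Following the central path can itself take exponentially many steps [16].

We prove that every monotone LCP can be solved deterministically in $n^{O(\log n)}$ unit-cost arithmetic operations and comparisons (Theorem 11). Our algorithm does not follow one central path. It keeps a separate guess for the magnitude of each variable, and it has three ingredients.

1. For any guess, low-precision convex quadratic programs correctly classify the solution coordinates that are largest relative to the guess. For LO, this is in the spirit of Chubanov's rescaling method [17].
2. A recursion extends the classification to wider and wider ranges of magnitudes.
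3. The logarithms of the numbers met by the algorithm satisfy many approximate integer relations. As a result, all but polynomially many levels of the recursion can be skipped.

The two-weight recursion in the second ingredient is not claimed as new. It follows our recollection of a quasi-polynomial algorithm for mean-payoff games announced in 2026 [18], in the line of the parity game algorithms [19, 20]. We did not have the text of [18] at hand, and we prove everything that we use. The third ingredient combines the decomposition of Frank and Tardos [21] with a quantitative analogue of Abhyankar's inequality [22]. Our contributions are the basic step for (P), the use of the recursion on the magnitudes of a solution, and the removal of all dependence on the data.

Section 2 states the algorithm and Section 3 collects arithmetic lemmas. Section 4 proves correctness and the complexity bound. Section 5 concludes.

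## 2. The statement of the algorithm

An *operation* is an addition, subtraction, multiplication, division or comparison of real numbers. Unless stated otherwise, *polynomial* means bounded by a fixed polynomial in $n$ alone. A rational number is *short* if it has polynomially many bits. Logarithms are binary, $\|\cdot\|$ is the maximum norm, and $e$ is the all-one vector.

Put $m=2n$ and $z=(x,s)\in\mathbb R^m$. Let $\bar j$ be the index complementary to $j$.

A *profile* is a real vector $X$ indexed by a nonempty set $J\subseteq\{1,\dots,m\}$. For a *scale vector* $p\in\mathbb R^m$ and a *width* $w>0$, define

$$T_w(X,p)=\{i\in J:\ X_i-p_i>X_j-p_j-w\ \text{ for all }j\in J\}.$$

A nonzero solution $z^*$ of (P) has the two profiles

$$X_j=\log z^*_j\quad(z_j^*>0),\qquad\qquad Y_j=\log z^*_{\bar j}\quad(z^*_{\bar j}>0).\tag{1}$$

We seek labels $\sigma\in\{+,-\}^m$ that are $+$ on every index of $X$ and $-$ on every index of $Y$.

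### 2.1. The basic step

A *threshold* is a number $g=\log|f(M,q)/f'(M,q)|$. Here $f,f'$ are integer polynomials in the $n^2+n$ data entries that do not vanish at the given data. Each has degree at most $\Delta$, and the absolute values of its coefficients sum to at most $2^\Delta$.

**Lemma 1.** *For a suitable polynomial $\Delta=\Delta(n)$ there is a deterministic procedure* Basic$(p)$, *defined for all $p\in\mathbb R^m$, that returns labels with the following properties.*

*(a) For the profiles (1) of every nonzero solution, the labels are $+$ on $T_1(X,p)$ and $-$ on $T_1(Y,-p)$.*

*(b) The procedure uses polynomially many operations and queries. A query asks for the sign of $a^Tp-g$, where $a\in\{-2,\dots,2\}^m$ and $g$ is a threshold, specified by the number $2^g$. The procedure has no other access to $p$.*

The proof is in Section 4.1.

### 2.2. Ladders and the rounding step

We use the parameters

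$$\rho=4m,\quad r_0=n^2+n+2,\quad D_0=2r_0H,\quad D_1=mD^m,\quad N=16D_1^3,\quad N'=2^{r_0^2}(2N)^{r_0}.$$

The integer $H$ is fixed in Lemma 6, and the integer $D\ge D_0$ in Lemma 9. All these integers are short and depend only on $n$.

A *ladder* consists of numbers $\lambda_1,\dots,\lambda_t$ and $R_0,\dots,R_t$, where $t\ge0$, such that

$$NR_k\le\lambda_k\le R_{k-1}\le N'\lambda_k\quad(1\le k\le t),\qquad 1\le R_t\le NN'.\tag{2}$$

For an integer $C\ge1$, let $\Lambda_k(C)$ be the set of sums $\sum_{l=1}^k c_l\lambda_l$ in which each $c_l$ is rational with denominator at most $C$, and $|c_l\lambda_l|\le CR_{l-1}$. In particular $\Lambda_0(C)=\{0\}$. A number is *$C$-regular* if it is within $CR_t$ of $\Lambda_t(C)$.

For $1\le k\le t$, the *$k$-th gap* is the possibly empty interval $[8DR_k,\lambda_k/N]$. The gaps are disjoint.

For $w$ in the $k$-th gap, define Round$(p,w)$ as follows. Whenever $i\ne j$ and $\Lambda_k(D)$ contains a number

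$$\gamma_{ij}\in[\,p_i-p_j-2w,\ p_i-p_j+2mw\,],\tag{3}$$

draw an arc from $j$ to $i$ of length $\gamma_{ij}$. Return the vector with entries

$$p'_i=\min_j\,\bigl(p_j+\operatorname{dist}(j,i)\bigr),$$

where $\operatorname{dist}(i,i)=0$. Lemma 7 shows that this is well defined.

### 2.3. The recursion

The recursive procedure carries two positive weight vectors $\alpha,\beta\in\mathbb R^m$.

---

**Algorithm 1: Label$(p,w,\alpha,\beta)$**

1. If $\alpha_i\beta_i>1$ for all $i$, return $+$ where $\alpha_i\le1$ and $-$ elsewhere.
2. If $w\le1$, return Basic$(p)$.
3. If $w$ lies in the $k$-th gap, return Label$(\mathrm{Round}(p,w),\,4DR_k,\,\alpha,\,\beta)$.
4. Set $h=w/\rho^2$ and $p'=p$.
5. *Raising pass.* Compute $\sigma=$ Label$(p',h,\frac87\alpha,\beta)$. Add $h$ to every $p'_i$ with $\sigma_i=+$ and $p'_i<p_i+2w$. Repeat until no coordinate changes.
6. *Lowering pass.* Compute $\sigma=$ Label$(p',h,\alpha,\frac87\beta)$. Subtract $h$ from every $p_i'$ with $\sigma_i=-$ and $p'_i>p_i-2w$. Repeat until no coordinate changes.
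7. Compute $\sigma'=$ Label$(p',w/\rho,\alpha,\beta)$. Put $(\alpha'_i,\beta'_i)=(\alpha_i/2,\,4\beta_i)$ if $\sigma'_i=+$, and $(\alpha'_i,\beta'_i)=(4\alpha_i,\,\beta_i/2)$ otherwise.
8. Compute $\sigma''=$ Label$(p,w,\alpha',\beta')$.
9. For each $i$, return $+$ if $p'_i\ge p_i+w$, return $-$ if $p'_i\le p_i-w$, and return $\sigma''_i$ otherwise.

---

The ladder is built from a list of thresholds, which the outer loop discovers.

---

**Algorithm 2: Support identification**

*Input:* $M$ and $q$. The list is initially empty.

1. Build a ladder for the list by Lemma 4.
2. Compute $\sigma=$ Label$(0,\,4DR_0,\,e/m,\,e/m)$. Before answering a query of Basic, test whether its threshold is $D_0$-regular. If it is not, append it to the list, abandon the run and go to step 1.
3. Return $S=\{j:\ \sigma_j=+,\ \sigma_{\bar j}=-\}$.

---

No logarithm is ever evaluated. Widths, ladder entries and entries of scale vectors are stored as *forms*: rational linear combinations of $1$ and the listed thresholds. A form may also involve the threshold currently being queried. It is *short* if its coefficients are short.

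To find the sign of a short form $c_0+\sum c_ig_i$, clear denominators and compare $2^{c_0}\prod(2^{g_i})^{c_i}$ with $1$. By repeated squaring, this takes polynomially many operations. By bisection we can then approximate a quotient of short forms to polynomially many bits, or find that its absolute value exceeds a given short bound.

## 3. Technical results

We use two published results. Bit computations are simulated by operations with polynomial overhead.

**Lemma 2** ([23]). *Given $\xi\in\mathbb Q^r$ and a rational $\delta\in(0,1)$, one can find an integer $1\le b\le2^{r^2}\delta^{-r}$ and $v\in\mathbb Z^r$ with $\|b\xi-v\|\le\delta$, in time polynomial in the input length.*

**Lemma 3** ([24]; see [1] for an IPM). *For a linearly constrained convex quadratic program with rational data, feasibility and the exact optimal value can be determined in time polynomial in the input length.*

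The next lemma is the decomposition of [21], stopped early.

**Lemma 4.** *Given thresholds $g_1,\dots,g_r$ with $r<r_0$, polynomially many operations yield a ladder of short forms with $t\le r$, and integers $v_{il}$, such that*

$$\Bigl|g_i-\sum_{l=1}^tv_{il}\lambda_l\Bigr|\le R_t,\qquad|v_{il}\lambda_l|\le2R_{l-1}.\tag{4}$$

*Proof.* Start with $g^{(0)}=(g_1,\dots,g_r)$ and write $R_k=\max\{1,\|g^{(k)}\|\}$. For the empty list, $R_0=1$.

If $R_{k-1}\le NN'$, stop with $t=k-1$. Otherwise approximate $g^{(k-1)}/R_{k-1}$ within $1/(2NN')$ by a short rational vector, and apply Lemma 2 with $\delta=1/(2N)$. This gives $1\le b\le N'$ and an integer vector $v=(v_{ik})_i$ with

$$\|b\,g^{(k-1)}/R_{k-1}-v\|\le1/N.$$

Put $\lambda_k=R_{k-1}/b$ and $g^{(k)}=g^{(k-1)}-\lambda_kv$. Then $\lambda_k>N$ and $\|g^{(k)}\|\le\lambda_k/N$, which gives (2) and (4).

Zero coordinates stay zero, and a coordinate of largest absolute value becomes zero. Hence $t\le r$. Each round applies a matrix of short rationals to the vector of forms, so the forms remain short. ∎

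**Lemma 5.** *Let $1\le C\le D_1$.*

*(a) A $C$-regular number is within $2CR_k$ of $\Lambda_k(C)$, for $0\le k\le t$.*

*(b) For $k\ge1$, every nonzero element of $\Lambda_k(C)$ has absolute value at least $\lambda_k/(2C)$.*

*(c) For $k\ge1$, at most one element of $\Lambda_k(C)$ is within $\lambda_k/(8C^2)$ of a given number $u$. If $u$ is a short form, polynomially many operations find this element or show that there is none. In particular, $C$-regularity of a short form can be tested.*

*Proof.* By (2), $R_k+\dots+R_t\le2R_k$, so truncating the sum proves (a). Likewise, in an element of $\Lambda_k(C)$ the terms after the $l$-th have total absolute value at most

$$2CR_l\le2C\lambda_l/N\le\lambda_l/(8C^2).\tag{5}$$

If the first nonzero term is the $l$-th, it has absolute value at least $\lambda_l/C$. Since $\lambda_l\ge\lambda_k$, this proves (b).

For an element as in (c), inequality (5) shows that $(u-\sum_{l'<l}c_{l'}\lambda_{l'})/\lambda_l$ is within $1/(4C^2)$ of $c_l$. Distinct rationals with denominators at most $C$ differ by at least $1/C^2$. So $c_1,c_2,\dots$ are determined successively. As $|c_l|\le CN'$, each is found by bisection and continued fractions, and the result is then checked.

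For the last claim, $CR_t\le\lambda_t/(8C^2)$ if $t\ge1$. If $t=0$, the test is simply $|u|\le CR_0$. ∎

Call a list $g_1,\dots,g_r$ *independent* if no nonzero $a\in\mathbb Z^r$ satisfies both $\|a\|\le H$ and $|\sum a_ig_i|\le H$.

**Lemma 6.** *Let $E=3(2r_0\Delta)^{r_0-1}$ and $H=r_0E$. Then no list of $r_0$ thresholds is independent.*

*Proof.* Write $r=r_0$ and $g_i=\log|f_i/f'_i|$, evaluated at the data. The polynomials have $r-2$ variables. For $a\in\{1,\dots,E\}^r$ put

$$P_a=\prod_{i=1}^r f_i^{a_i}(f'_i)^{E-a_i}.$$

Consider the sum of the $P_a$ over any subset of the indices $a$. It has degree at most $rE\Delta$, and there are at most $(2rE\Delta)^{r-2}$ monomials within this degree bound. Each coefficient has absolute value at most $E^r2^{rE\Delta}\le2^{2rE\Delta}$, so it takes at most $2^{4rE\Delta}$ values. The number of possible sums is therefore at most

$$2^{2(2rE\Delta)^{r-1}}<2^{E^r}.$$

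Two different subsets thus have the same sum. Subtracting gives an identity $\sum\pm P_a=0$ over a nonempty set of indices.

Evaluate this identity at the data. No term vanishes, so there are at least two terms. The largest in absolute value, $P_a$, is at most $E^r$ times the second largest, $P_{a'}$. Taking logarithms,

$$\Bigl|\sum_i(a_i-a_i')g_i\Bigr|\le r\log E\le H,$$

where $0<\|a-a'\|\le H$. ∎

## 4. Analysis

### 4.1. Effect of the basic step

*Proof of Lemma 1.* We enclose the solutions in a cone, describe that cone in well-conditioned coordinates, and test a rounded copy of it.

**The cone.** Let $V=\{z:\ s-Mx\in\mathbb Rq\}$ and $d=\dim V\le m$. Define a linear functional $\tau$ on $V$ by $s-Mx=\tau(z)q$, with $\tau=0$ if $q=0$. Put

$$B(z,z')=\tfrac12\sum_{j=1}^m z_jz'_{\bar j},\qquad Q(z)=B(z,z)=x^Ts.$$

Since $M$ is positive semidefinite, $Q\ge0$ on $\ker\tau$.

Let $v_1,\dots,v_d$ be any $B$-orthogonal basis of $V$. Write $\omega_l=Q(v_l)$ and $z=\sum y_lv_l$. At most one $\omega_l$ is negative, because $\ker\tau$ has codimension at most one. There are two cases.

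- *Case I: no $\omega_l$ is negative.* Put $K=\{y:\ y_l=0\text{ whenever }\omega_l>0\}$.
- *Case II: $\omega_1<0$, after reordering.* Then $\tau(v_1)\ne0$, and we choose the sign of $v_1$ so that $\tau(v_1)>0$. With $\theta_l=\omega_l/|\omega_1|$, put $K=\{y:\ y_1\ge(\sum_{l\ge2}\theta_ly_l^2)^{1/2}\}$.

In both cases,

$$B(z,z')\le0\quad\text{if the coordinates of $z$ and $z'$ lie in }K.\tag{6}$$

In Case I the value is zero, and in Case II this is the Cauchy–Schwarz inequality.

The coordinates of every solution $z^*$ lie in $K$, with $y_1>0$ in Case II. In Case I this follows from $Q(z^*)=0$. In Case II we have $q\ne0$ and $\tau(z^*)=1$. With $c=1/\tau(v_1)>0$,

$$0\le Q(z^*-cv_1)=c\,|\omega_1|\,(2y_1-c).$$

So $y_1>0$, and $Q(z^*)=0$ gives the claim.

**A well-conditioned basis.** Write $\hat z_j=2^{-p_j}z_j$. We construct a $B$-orthogonal basis such that $F=[\hat v_1,\dots,\hat v_d]$ satisfies

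$$\chi^{-1}\|y\|\le\|Fy\|\le\chi\|y\|\quad\text{for all }y,\tag{7}$$

where $\chi=2^{O(n)}$ is an integer depending only on $n$.

Start with the basis $b_1,\dots,b_d$ formed by the vectors $(e_i,Me_i)$ and, if $q\ne0$, by $(0,q)$. For $l=1,\dots,d$, choose an index $i_l$ at which $\hat b_l$ has largest absolute value. Normalize $b_l$ so that this entry of $\hat b_l$ is $1$, and eliminate coordinate $i_l$ from the later vectors. The matrix $[\hat b_1,\dots,\hat b_d]$ now has entries bounded by $1$ and contains a unit triangular submatrix. It satisfies (7) with constant $2^d$.

Next orthogonalize, with pivoting as in Bunch and Parlett [25]. Let $\gamma$ be the largest $|B(b_l,b_{l'})|$ among the unprocessed vectors, allowing $l=l'$. If $\gamma=0$, stop. If some unprocessed vector has $|Q(b_l)|\ge\gamma/2$, take it as pivot. Otherwise take a pair attaining $\gamma$; its Gram determinant is at most $-3\gamma^2/4$. Make the other unprocessed vectors $B$-orthogonal to the pivot or pair, and repeat.

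In either case the multipliers have absolute value at most $2$. So the old basis is obtained from the new one by a unit triangular matrix with entries bounded by $2$. This matrix and its inverse have norm at most $3^d$.

A pair spans an indefinite plane, so at most one pair $b,b'$ occurs. Arrange that $B(b,b')=\gamma$, and put $u=Q(b)/\gamma$ and $u'=Q(b')/\gamma$. Both lie in $[-\frac12,\frac12]$. Replace the pair by

$$v_1=b-b',\qquad v_2=b+b'-\zeta v_1,\qquad\zeta=\frac{u-u'}{u+u'-2}\in[-1,1].$$

These two vectors are $B$-orthogonal, and

$$\frac{\omega_1}{\gamma}=u+u'-2\in[-3,-1],\qquad\frac{\omega_2}{\gamma}=u+u'+2+\frac{(u-u')^2}{2-u-u'}\in[1,4].$$

This last change of basis and its inverse are bounded by a constant. Hence (7) holds.

**Access to $p$.** After normalization and before the last change, each $b_l$ is $2^{p_{i_l}}$ times a vector of rational functions of the data. These functions depend on $p$ only through the pivot choices. Apply Cramer's rule once to the elimination and once to the orthogonalization. It shows that they are quotients of integer polynomials of polynomial degree and coefficient length, with denominators that do not vanish at the data. We compute their values and keep the factors $2^{p_{i_l}}$ symbolic.

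Each pivot choice, and the sign of $\tau(v_1)$, is decided by comparisons between two quantities of the form $2^{a^Tp}$ times such a rational function. When signs do not already decide a comparison, it is a query as in (b).

Put $\eta=1/(16m)$ and $\varepsilon=\eta/(6m\chi^2)$. Queries also let us bisect for the entries of the $\hat b_l$, for $u$ and $u'$, and for ratios of Gram entries truncated at a short bound. The displayed formulas for the pair have denominators bounded away from zero. We thus obtain short rationals $\tilde F$ and, in Case II, $\tilde\theta_l\ge0$ with

$$\|\tilde F-F\|\le\varepsilon,\qquad0\le\min\{\theta_l,\varepsilon^{-2}\}-\tilde\theta_l\le\varepsilon^2.$$

Here the matrix norm is the operator norm. A polynomial $\Delta$ covers all thresholds used.

**The test.** In Case I let $\tilde K=K$. In Case II let

$$\tilde K=\Bigl\{y:\ y_1>0,\ \sum_{l\ge2}\tilde\theta_ly_l^2\le y_1^2\Bigr\}.$$

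Give $j$ the label $+$ exactly when the following system is feasible:

$$y\in\tilde K,\qquad\|y\|\le2\chi,\qquad\tilde Fy\ge-\eta e,\qquad(\tilde Fy)_j\ge1-\eta.\tag{8}$$

In Case I the system is linear. In Case II use the variables $y'=y/y_1$ and $y'_0=1/y_1$. The last three conditions become linear, and together with $y'_1=1$ they force $y'_0>0$. It remains to decide whether the minimum of $\sum_{l\ge2}\tilde\theta_l(y'_l)^2$ is at most $1$. All data are short, so Lemma 3 proves (b).

To prove (a), first let $j\in T_1(X,p)$. Then $\hat z^*/\hat z_j^*$ has entries in $[0,2]$ and $j$-th entry $1$. It equals $Fy$ for some $y\in\tilde K$, and $\|y\|\le2\chi$ by (7). Since $2\chi\varepsilon\le\eta$, this $y$ satisfies (8). So $j$ is labelled $+$.

Now let $j\in T_1(Y,-p)$, and suppose that some $y$ satisfies (8). There is a point $y^\circ\in K$ with $\|y^\circ-y\|\le4m\chi\varepsilon$. In Case I take $y$ itself. In Case II, set to zero each $y_l$ with $\theta_l>\varepsilon^{-2}$; such entries have absolute value at most $4\chi\varepsilon$. After this change, $\sum_{l\ge2}\theta_ly_l^2\le y_1^2+4m\chi^2\varepsilon^2$, so it suffices to add $2m\chi\varepsilon$ to $y_1$.

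The vector $z=\sum y_l^\circ v_l$ satisfies $\|\hat z-\tilde Fy\|\le6m\chi^2\varepsilon=\eta$. Hence $\hat z\ge-2\eta e$ and $\hat z_j\ge1-2\eta$. Put $c_i=2^{p_i}z^*_{\bar i}$. By the choice of $j$, we have $0\le c_i\le2c_j$ for all $i$, and $c_j>0$. Therefore

$$2B(z,z^*)=\sum_i\hat z_ic_i\ge(1-4m\eta)c_j>0,$$

contrary to (6). So $j$ is labelled $-$. ∎

### 4.2. Effect of the rounding step and the recursion

Call a profile *regular* if all differences of its entries are $D$-regular.

**Lemma 7.** *Let $w$ lie in the $k$-th gap, and put $w'=4DR_k$. Then $p'=\mathrm{Round}(p,w)$ is well defined, and every regular profile $X$ satisfies*

$$T_w(X,p)\subseteq T_{w'}(X,p'),\qquad T_{\rho w'}(X,p')\subseteq T_{\rho w}(X,p).$$

*The same holds with $-p,-p'$ in place of $p,p'$.*

*Proof.* We have $2mw\le2m\lambda_k/N\le\lambda_k/(8D^2)$. By Lemma 5(c), each $\gamma_{ij}$ in (3) is unique and can be computed.

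The length of a simple cycle lies in $\Lambda_k(D_1)$ and is at least $-2mw>-\lambda_k/(2D_1)$. By Lemma 5(b) it is nonnegative, so shortest paths exist. A simple path from $j$ to $i$ has length at least $p_i-p_j-2mw$. Consequently

$$p-2mw\,e\le p'\le p,\qquad p'_i-p'_j\le\gamma_{ij}\ \text{ for every arc}.\tag{9}$$

The second inclusion follows, because $w'\le w/2$ gives $\rho w'+2mw\le\rho w$.

We also have, for all $i,j$,

$$\gamma\in\Lambda_k(D),\quad\gamma\ge p_i-p_j-2w\quad\Longrightarrow\quad p_i'-p_j'\le\gamma.\tag{10}$$

For $i=j$ this follows from Lemma 5(b). For $i\ne j$, either $\gamma=\gamma_{ij}$ or $\gamma>p_i-p_j+2mw$, and (9) applies in both cases.

Let $i\in T_w(X,p)$ and $j\in J$. By Lemma 5(a), some $\gamma\in\Lambda_k(D)$ is within $2DR_k\le w$ of $X_i-X_j$. Since $X_i-X_j>p_i-p_j-w$, implication (10) gives

$$p'_i-p'_j\le\gamma<X_i-X_j+w'.$$

Thus $i\in T_{w'}(X,p')$. For $-p,-p'$, use (10) with $i$ and $j$ interchanged. ∎

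Fix a completed run of Label. A pair of profiles $X,Y$ is *consistent* with the run if every call Basic$(p)$ in it returned $+$ on $T_1(X,p)$ and $-$ on $T_1(Y,-p)$. The pair need not come from a solution. Write $\alpha(I)=\sum_{i\in I}\alpha_i$, and similarly for $\beta$.

**Theorem 8.** *Let $X,Y$ be consistent with the run. Assume that both are regular, or that the run contains no rounding step. Then every call* Label$(p,w,\alpha,\beta)$ *in the run has the following properties.*

*(i) If $\alpha(T_{\rho w}(X,p))\le1$, it returns $+$ on $T_w(X,p)$.*

*(ii) If $\beta(T_{\rho w}(Y,-p))\le1$, it returns $-$ on $T_w(Y,-p)$.*

*Proof.* We use induction on the tree of calls, starting from the leaves.

In step 1, an index covered by (i) has $\alpha_i\le1$. An index covered by (ii) has $\beta_i\le1$, and hence $\alpha_i>1$. Both are labelled correctly. Step 2 is correct by consistency, and step 3 by Lemma 7 and induction.

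It remains to treat steps 4–9. Throughout these steps $\|p'-p\|\le2w$.

*Proof of (i).* Put $I=T_{\rho w}(X,p)$ and $\mu(p')=\max_j(X_j-p'_j)$. At all times

$$T_w(X,p')\subseteq T_{5w}(X,p)\subseteq I.\tag{11}$$

The raising pass cannot increase $\mu$. The calls in the lowering pass use the unchanged weights $\alpha$, so by (11) they satisfy the hypothesis of (i). Hence no index in $T_h(X,p')$ is lowered. Every other index has $X_j-p'_j\le\mu(p')-h$. So $\mu$ is constant during the lowering pass, and the set $T_{w/\rho}(X,p')$ can only grow during it.

From now on let $p'$ be the final vector, and let $p''$ be the vector at the end of the raising pass. Take $i\in T_w(X,p)$. Then

$$X_i-p'_i\le\mu(p')\le\mu(p)<X_i-p_i+w,$$

so $p'_i>p_i-w$. If $p'_i\ge p_i+w$, step 9 returns $+$. Otherwise it returns $\sigma''_i$, and

$$\mu(p'')=\mu(p')\ge X_i-p'_i>\mu(p)-2w.$$

An index $j$ attaining $\mu(p'')$ therefore has $p''_j<p_j+2w$. It was not raised, so the last call of the raising pass labelled it $-$. By induction, the hypothesis of (i) failed in that call. Thus

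$$\alpha\bigl(T_{w/\rho}(X,p')\bigr)\ge\alpha\bigl(T_{w/\rho}(X,p'')\bigr)>\tfrac78.$$

By (11), the call in step 7 satisfies the hypothesis of (i), so it labels all of $T_{w/\rho}(X,p')$ with $+$. The indices of $I$ that it labels $-$ therefore have $\alpha$-weight below $1/8$. Hence

$$\alpha'(I)\le\tfrac12+4\cdot\tfrac18=1.$$

Induction applied to step 8 gives $\sigma''_i=+$.

*Proof of (ii).* Now put $I=T_{\rho w}(Y,-p)$ and $\mu(p')=\max_j(Y_j+p'_j)$. As before, $T_w(Y,-p')\subseteq I$ at all times. The raising pass uses the unchanged weights $\beta$. It therefore raises no index of $T_h(Y,-p')$ and leaves $\mu$ constant. The lowering pass cannot increase $\mu$.

For $i\in T_w(Y,-p)$, the final vector thus has $p'_i<p_i+w$. If $p'_i\le p_i-w$, step 9 returns $-$. Otherwise $\mu(p')>\mu(p)-2w$, and an index $j$ attaining $\mu(p')$ has $p'_j>p_j-2w$. The last call of the lowering pass labelled this index $+$. By induction,

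$$\beta\bigl(T_{w/\rho}(Y,-p')\bigr)>\tfrac78.$$

Step 7 labels this whole set $-$. Hence $\beta'(I)\le1$, and step 8 gives $\sigma''_i=-$. ∎

### 4.3. Value for $D$

The profiles of a solution need not be regular, since they may involve magnitudes that the algorithm never meets. The next lemma replaces them by regular profiles with the same index sets.

**Lemma 9.** *There is a short integer $D\ge D_0$, depending only on $m$ and $D_0$, with the following property. Suppose that all thresholds queried in a completed run are $D_0$-regular. Then for every nonzero solution there is a pair of regular profiles that is consistent with the run and has the same index sets as its profiles (1).*

*Proof.* Three facts follow from the definition, for any ladder:

- The number $1$ is $1$-regular.
- A sum of $k$ numbers that are $C$-regular is $kC^k$-regular.
- Multiplying a $C$-regular number by a fraction whose numerator and denominator have absolute value at most $C'$ gives a $CC'$-regular number.

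Consider one call of Basic in the run. Let $\Pi$ be the set of all $p\in\mathbb R^m$ for which its queries have the same answers. This set is defined by strict and weak linear inequalities. Their coefficients lie in $\{-2,\dots,2\}$, and their right-hand sides are $D_0$-regular. By Lemma 1(b), Basic returns the same labels everywhere on $\Pi$.

Let $X$ be the profile in (1), with index set $J$. Suppose that this call labels some $i\in J$ with $-$. Lemma 1(a) holds at every point of $\Pi$. So the following system in $p$ is infeasible:

$$p\in\Pi,\qquad p_i-p_j<X_i-X_j+1\quad(j\in J).\tag{12}$$

Let $A$ be its coefficient matrix and $b(X)$ its right-hand side. By Motzkin's transposition theorem [26], there is $y\ge0$ with $A^Ty=0$ such that either $y^Tb(X)<0$, or $y^Tb(X)\le0$ and $y$ is positive on a strict inequality.

Decomposing $y$ into extreme rays of $\{y\ge0:A^Ty=0\}$ shows that it can be taken extreme. It then has at most $m+1$ nonzero entries, which can be scaled to integers at most $m!\,2^m$.

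The resulting condition $y^Tb(X')<0$, or $y^Tb(X')\le0$, is a linear inequality in $X'\in\mathbb R^J$. It holds at $X$, and it makes (12) infeasible with $X'$ in place of $X$. Its coefficients are short integers. Its constant term is a combination, with short integer coefficients, of $1$ and at most $m+1$ queried thresholds.

Collect these inequalities over all calls and all such $i$. Any solution $X'$ of the collected system satisfies the consistency requirement for the first profile.

To find a regular solution, require a common slack $\delta\le1$ in the strict inequalities and maximize $\delta$. The optimum is positive, because $X$ satisfies the finitely many inequalities. A minimal optimal face contains a point obtained by solving a nonsingular subsystem of order at most $m+1$ and setting the other variables to zero.

By Cramer's rule, each difference $X'_i-X'_j$ at this point is a combination of $O(m^2)$ numbers that are $D_0$-regular. The coefficients are rationals whose bit length is bounded by a polynomial in $m$ alone. By the three facts, these differences are $D$-regular for $D=(2D_0)^{m^c}$, where $c$ is an absolute constant. This value does not depend on the ladder or on the number of calls.

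The second profile is obtained in the same way. Use the indices labelled $+$ and the inequalities $p_j-p_i<Y_i-Y_j+1$. ∎

### 4.4. Complexity analysis

**Lemma 10.** *Algorithm 2 stops after $n^{O(\log n)}$ operations, whether or not (P) is solvable. Its output $S$ contains no complementary pair, and it contains the support of every solution.*

*Proof.* **Number of runs.** We claim that the list stays independent. Suppose that $g$ is appended to an independent list $g_1,\dots,g_r$. By Lemma 6, $r<r_0$. Suppose also that

$$\Bigl|a_0g+\sum_ia_ig_i\Bigr|\le H$$

for a nonzero integer vector $a$ with $\|a\|\le H$. Independence of the old list gives $a_0\ne0$. Put $c_l=-\sum_ia_iv_{il}/a_0$. By (4), these rationals have denominators at most $H$, and

$$|c_l\lambda_l|\le2rHR_{l-1},\qquad\Bigl|g-\sum_lc_l\lambda_l\Bigr|\le(r+1)HR_t.$$

So $g$ is $D_0$-regular and would not have been appended. This proves the claim. By Lemma 6 there are at most $r_0$ runs.

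**Number of calls in a run.** Call an edge of the recursion tree *neutral* if it comes from step 3 or step 7. Every other edge multiplies all products $\alpha_i\beta_i$ by at least $8/7$. These products start at $m^{-2}$. By step 1, a path from the root therefore has at most $b=O(\log m)$ non-neutral edges.

Widths never increase along a path, and each neutral edge at least halves the width. A path uses each gap at most once, since step 3 moves the width below that gap. The widths in $(1,4DR_0]$ outside the gaps are covered by the intervals

$$[1,\,8DR_t]\qquad\text{and}\qquad[\lambda_k/N,\ 8DR_{k-1}]\quad(1\le k\le t).$$

By (2), the ratio of the endpoints of each interval is at most $8DNN'$. So the number of neutral edges on a path is at most

$$\kappa=t+(t+1)\lceil1+\log(8DNN')\rceil,$$

which is polynomial.

Each call has at most one neutral child. A coordinate is raised at most $2\rho^2$ times and lowered at most $4\rho^2$ times, so there are at most $6m\rho^2+3$ other children. The number of calls is therefore at most

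$$\sum_{j=0}^b(\kappa+1)^{j+1}(6m\rho^2+3)^j=n^{O(\log n)}.\tag{13}$$

**Cost of a call.** The depth of the tree is polynomial. Every width equals $4DR_k\rho^{-j}$ for some $k$ and a polynomially bounded $j$, so it is a short form. An entry of a child's scale vector is an entry of its parent's vector, plus either a short integer multiple of $h$ or at most $m$ elements of some $\Lambda_k(D)$. All forms and weights therefore remain short. By Lemmas 1, 4 and 5, each call and each ladder cost polynomially many operations.

**Correctness.** By its definition, $S$ contains no complementary pair. Given a nonzero solution $z^*$, apply Lemma 9 to the final run. By Lemma 5(a), the resulting profiles have differences at most $2DR_0$ in absolute value. Their sets $T_{4DR_0}$ at $p=0$ are thus their whole index sets. Each initial weight vector sums to $1$. Theorem 8 now gives $\sigma_j=+$ and $\sigma_{\bar j}=-$ whenever $z_j^*>0$. ∎

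**Theorem 11.** *There is a deterministic algorithm that, given any real positive semidefinite $M\in\mathbb R^{n\times n}$ and any $q\in\mathbb R^n$ with $n\ge2$, finds an exact solution of (P) or reports that none exists. It uses $n^{O(\log n)}$ operations. For rational data it can be implemented with the same bound so that every intermediate number has size polynomial in the input length.*

*Proof.* Compute $S$ by Algorithm 2. By Lemma 10, the solutions of (P) are exactly the solutions of

$$s-Mx=q,\qquad z\ge0,\qquad z_j=0\quad(j\notin S).\tag{14}$$

Algorithm 2 also decides the feasibility of any system $Au\ge b$, $u\ge0$. Apply it to the LCP with variables $(u,u_0,y)$, zero constant vector and matrix

$$\begin{pmatrix}0&0&-A^T\\0&0&b^T\\A&-b&0\end{pmatrix}.$$

This matrix is skew-symmetric, so every feasible point of the LCP is a solution. If the system has a solution $u$, then $(u,1,0)$ solves the LCP, and the index of $u_0$ is returned. Otherwise Farkas' lemma gives a solution $(0,0,y)$ with $b^Ty>0$. Then the complementary index is returned, and the index of $u_0$ is not.

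Use this test on (14). If (14) is infeasible, (P) has no solution. Otherwise go through the indices of $S$, deleting each one whose deletion keeps (14) feasible. The remaining set is a minimal support, so its columns in $[-M,I]$ are linearly independent. Gaussian elimination gives the solution. Altogether we have used $O(n)$ instances of Algorithm 2, each of dimension $O(n)$.

Now let the data be rational. Clear denominators, which only rescales $s$, and let $\ell$ be the largest bit length of an entry. Every number in Algorithm 2 is either short, or is obtained from the data and short constants by polynomially many operations. It therefore has at most $2^{P(n)}\ell$ bits, for a fixed polynomial $P$. By at most $P(n)$ squarings of $2$, we either find that $\ell\ge2^{P(n)}$ or determine $\ell$ within a factor $2$.

In the first case, all numbers have at most $\ell^2$ bits.

In the second case, $\log\ell$ is polynomial in $n$. Every solution has the same support as a solution of size polynomial in $n$ and $\ell$, since fixing the support leaves a linear system [26]. The profiles of the latter have differences below a known bound $w_0$, polynomial in $n$ and $\ell$, which we take to be a power of $\rho$.

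Replace Algorithm 2 by the single call Label$(0,w_0,e/m,e/m)$, with no gaps and no regularity tests. Theorem 8 applies directly to these profiles, so the resulting $S$ has the properties in Lemma 10. The count (13) holds with $\kappa=\lceil\log w_0\rceil$, which is polynomial in $n$. All entries of scale vectors are multiples of $1/\rho$, with absolute value polynomial in $n$ and $\ell$. Each query is answered by taking $\rho$-th powers, and the eliminations are carried out in the standard way that keeps sizes polynomial [26]. All numbers then have size polynomial in $n$ and $\ell$. ∎

**Corollary 12.** *Consider a linear program, or a linearly constrained convex quadratic program, with real data and with $n\ge2$ variables and constraints in total. In $n^{O(\log n)}$ operations one can deterministically find an optimal solution, or determine that the program is infeasible or that it is unbounded. For rational data, the intermediate numbers have size polynomial in the input length.*

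*Proof.* Write the program as $\min\{c^Tu+\frac12u^TGu:\ Au\ge b,\ u\ge0\}$. Its optimality conditions form a monotone LCP of dimension $O(n)$. If this LCP has no solution, the program is infeasible or unbounded, and the feasibility test above tells which. ∎

## 5. Conclusion

The iteration bounds of infeasible IPMs for monotone LCP depend on the size of a solution and on the required accuracy. We have shown that all dependence on numerical values can be removed at a quasi-polynomial cost in the dimension. The IPM is run only on auxiliary problems with polynomially many bits, and exact linear algebra does the rest.

The bound is not polynomial, so Smale's ninth problem remains open. We also make no claim of practical efficiency. The only superpolynomial factor is the count (13), which comes from the $O(\log n)$ levels of weights in Algorithm 1. The basic step, the number of restarts and the depth of the recursion are all polynomial.

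## References

[1] M. Kojima, S. Mizuno, A. Yoshise, A polynomial-time algorithm for a class of linear complementarity problems, *Math. Program.* 44 (1989).

[2] C. Roos, A full-Newton step $O(n)$ infeasible interior-point algorithm for linear optimization, *SIAM J. Optim.* 16 (2006).

[3] H. Mansouri, M. Zangiabadi, M. Pirhaji, A full-Newton step $O(n)$ infeasible-interior-point algorithm for linear complementarity problems, *Nonlinear Anal. Real World Appl.* 12 (2011).

[4] B. Kheirfam, A full-Newton step infeasible interior-point algorithm for linear complementarity problems based on a kernel function, *Algorithmic Oper. Res.* 7 (2013).

[5] S. Smale, Mathematical problems for the next century, *Math. Intelligencer* 20 (1998).

[6] É. Tardos, A strongly polynomial algorithm to solve combinatorial linear programs, *Oper. Res.* 34 (1986).

[7] S. Vavasis, Y. Ye, A primal-dual interior point method whose running time depends only on the constraint matrix, *Math. Program.* 74 (1996).

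[8] B. Cui, H. Li, X. Miao, Extending Tardos's theorem to separable convex quadratic programming, arXiv:2610.07465.

[9] L. A. Végh, A strongly polynomial algorithm for a class of minimum-cost flow problems with separable convex objectives, arXiv:1110.4882.

[10] D. Dadush, Z. K. Koh, B. Natura, N. Olver, L. A. Végh, A strongly polynomial algorithm for linear programs with at most two nonzero entries per row or column, STOC 2024; see also arXiv:2610.26073.

[11] G. Kalai, A subexponential randomized simplex algorithm, STOC 1992.

[12] J. Matoušek, M. Sharir, E. Welzl, A subexponential bound for linear programming, *Algorithmica* 16 (1996).

[13] T. M. Chan, Improved deterministic algorithms for linear programming in low dimensions, *ACM Trans. Algorithms* 14 (2018).

[14] X. Allamigeon, D. Dadush, G. Loho, B. Natura, L. A. Végh, Interior point methods are not worse than Simplex, arXiv:2206.08810.

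[15] B. Gärtner, A subexponential algorithm for abstract optimization problems, *SIAM J. Comput.* 24 (1995).

[16] X. Allamigeon, P. Benchimol, S. Gaubert, M. Joswig, Log-barrier interior point methods are not strongly polynomial, *SIAM J. Appl. Algebra Geom.* 2 (2018).

[17] S. Chubanov, A polynomial projection algorithm for linear feasibility problems, *Math. Program.* 153 (2015).

[18] OpenAI, preprint on a deterministic quasi-polynomial algorithm for mean-payoff games, 2026. Cited from memory; the attribution and details are unverified.

[19] C. Calude, S. Jain, B. Khoussainov, W. Li, F. Stephan, Deciding parity games in quasipolynomial time, STOC 2017.

[20] P. Parys, Parity games: Zielonka's algorithm in quasi-polynomial time, MFCS 2019.

[21] A. Frank, É. Tardos, An application of simultaneous Diophantine approximation in combinatorial optimization, *Combinatorica* 7 (1987).

[22] S. Abhyankar, On the valuations centered in a local domain, *Amer. J. Math.* 78 (1956).

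[23] A. K. Lenstra, H. W. Lenstra, L. Lovász, Factoring polynomials with rational coefficients, *Math. Ann.* 261 (1982).

[24] M. K. Kozlov, S. P. Tarasov, L. G. Khachiyan, Polynomial solvability of convex quadratic programming, *Soviet Math. Dokl.* 20 (1979).

[25] J. R. Bunch, B. N. Parlett, Direct methods for solving symmetric indefinite systems of linear equations, *SIAM J. Numer. Anal.* 8 (1971).

[26] A. Schrijver, *Theory of Linear and Integer Programming*, Wiley, 1986.
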